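# Multiple Clustering Matches k-Means with O(k) Centers for Every Distribution

Claude

*Autonomous unpublished manuscript*

## Abstract

A multiple clustering describes a point by its nearest center in each of $m$ sets of $n$ centers. It is known to save many centers on special distributions. This paper asks how much it can lose on the others. We prove that $mn=O(k/\varepsilon^3)$ centers always come within a factor $1+\varepsilon$ of the optimal error with $k$ centers. This holds for every distribution, every dimension and every division of the budget between $m$ and $n$, and the order $k$ is optimal. We also show that an exponential saving is available, up to a small additive error, for every distribution supported on $k$ balls.

## 1. Introduction

Liang (n.d.) proposed to quantize a distribution by the intersections of several small Voronoi partitions. For a mixture of $k$ separated cubes in $\mathbb R^d$, he showed that $d$ sets of $2k$ centers come within a constant factor of the best single set of $2^dk$ centers. Cells of the same kind appear in lattice intersections (Sloane & Beferull-Lozano, 2002) and in product quantization (Jégou et al., 2011). With two centers in each set, they form a hyperplane arrangement. This is the comparison-limited quantizer of Chataignon & Rini (2021), who note that a $k$-point quantizer may need $\binom k2$ comparators and design better arrangements numerically.

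We ask whether splitting a codebook is safe when the distribution has no special structure. How large must $m$ be for $m$ sets of $n$ centers to compete with $k$ optimal centers on every distribution? About $(k/n)^2$ sets suffice, since then every pair of optimal centers can share a set. Collinear data show that about $k/n$ sets are necessary.

Existing tools leave a gap above this lower bound. Approximate Voronoi diagrams can have size linear in $k$, but with a factor exponential in $d$ (Har-Peled, 2001; Arya & Malamatos, 2002). Random projection (Johnson & Lindenstrauss, 1984) removes the dimension, but quantizing each projected coordinate leads to order $k\log k$ centers. A logarithmic cost per center also appears in nearest neighbor sketches (Indyk & Wagner, 2018). Bounds for random tessellations depend on the ratio between the radius of the data and the required accuracy (Plan & Vershynin, 2014; Dirksen et al., 2022). One axis-parallel tree with slightly more than $k$ leaves loses a factor of about $\log^2k$ in the error (Makarychev & Shan, 2021).

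We show that the lower bound has the right order. For each fixed $\varepsilon$, $O(k/n)$ sets achieve the ratio $1+\varepsilon$ (Theorem 3.2). In particular, $O(k)$ hyperplanes suffice. To our knowledge, no dimension-free linear bound was known even for a constant ratio. The main step is that a bounded number of decision trees with $O(k)$ leaves jointly determine an approximate nearest neighbor (Theorem 3.1). The same method extends Liang's exponential saving from cubes to arbitrary distributions on $k$ balls (Theorem 3.3).

Several ingredients are borrowed. Poisson hyperplanes were studied as a compression scheme by Baccelli & O'Reilly (2018). Our trees are tries over random bits (Bawa et al., 2005), grown up to a mass threshold as in Tunstall (1967). They share a center between the two sides of a cut, in the spirit of Liu et al. (2004) and Makarychev & Shan (2021). The decoder chooses a scale in the manner of Lepskii (1990) and uses the median device of Nemirovsky & Yudin (1983). Trees are turned into centers by the standard lifting of power diagrams (Aurenhammer, 1987).

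## 2. Clusterings and Trees

Let $X$ have distribution $P$ on $\mathbb R^d$, with $E\|X\|^r<\infty$ for a given $1\le r<\infty$. We write $B(y,s)$ for a closed Euclidean ball. Constants $C$ are absolute, and constants $C_r$ depend only on $r$.

**Definition** The **$k$-th clustering error** is
$$U_{k,r}(P)=\min_{|S|\le k}E\operatorname{dist}(X,S)^r.$$
The minimum is attained (Graf & Luschgy, 2000).

**Definition** An **$m$ fold $n$-centers** is a list of sets $\alpha_1,\dots,\alpha_m\subset\mathbb R^d$, called **folds**, each of size at most $n$. Let $h(x,\alpha)$ be the point of $\alpha$ nearest to $x$, with ties broken by a fixed order. The **cells** are the level sets of $x\mapsto(h(x,\alpha_i))_{i\le m}$. Put
$$V^m_{n,r}(P)=\inf E\|X-f(X)\|^r,$$
where the infimum is over all $m$ fold $n$-centers and all maps $f$ constant on their cells.

Liang's error is $U^m_{n,r}(P)=\inf\frac12E\|X-Y\|^r$ for $X$ and $Y$ in a common cell. We read this with $Y$ drawn independently from $P$ conditioned on the cell of $X$. Then $U^m_{n,2}=V^m_{n,2}$ and $U^m_{n,r}\le2^{r-1}V^m_{n,r}$.

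**Definition** A **cut** is a pair $\omega=(g,u)\in\mathbb R^d\times\mathbb R$. It gives $x$ the sign $\omega(x)=1$ if $\langle g,x\rangle>u$, and $\omega(x)=-1$ otherwise. A **decision tree** is a finite binary tree that routes $x$ by one cut at each internal node. A map is **determined by a forest** if it depends only on the leaves that $x$ reaches.

Fix a ball $\Omega=B(0,R_0)$. Let $\mu$ be $\sqrt{\pi/2}$ times the product of standard Gaussian measure in $g$ and Lebesgue measure in $u$, restricted to $|u|\le R_0\|g\|$. This measure is finite, and for $x,y\in\Omega$,
$$\mu\{\omega:\omega(x)\ne\omega(y)\}=\sqrt{\pi/2}\;E|\langle g,x-y\rangle|=\|x-y\|.$$

**Definition** A **stream** is a Poisson process of cuts with intensity $dt\otimes\mu$, $t>0$. Its cuts are numbered $\omega_1,\omega_2,\dots$ in order of arrival.

**Definition** A **probe** is a pair $(c,s)\in\Omega\times[0,\infty)$ with a positive mass. For a cut $\omega=(g,u)$ and a sign $\sigma$, put
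$$q_{c,s}(\omega,\sigma)=\frac1{1+\exp(-\sigma(\langle g,c\rangle-u)/s)}\quad(s>0),\qquad q_{c,0}(\omega,\sigma)=1_{\{\sigma=\omega(c)\}}.$$
Take a stream and countably many probes $(c_j,s_j)$ with masses $w_j$. The **mass of a word** $(\sigma_1,\dots,\sigma_l)$ is
$$\sum_jw_j\prod_{i\le l}q_{c_j,s_j}(\omega_i,\sigma_i).$$
A word is **heavy** if its mass is at least 1.

**Definition** The **decoded signs** of $x$ are produced one at a time. If both extensions of the current word are heavy, the next sign is the true sign $\omega_i(x)$. If exactly one is heavy, that extension is taken. Otherwise the next sign is $1$. The **failure time** $\tau(x)$ is the arrival time of the first $\omega_i$ for which $(\omega_1(x),\dots,\omega_i(x))$ is not heavy, or $\infty$ if there is none.

By induction, all cuts arriving before $\tau(x)$ are decoded correctly. Lemma A.1 shows that the decoded signs are determined by one decision tree, whose number of leaves is at most the total mass. It also bounds the chance of early failure in terms of the absolute constant
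$$\kappa=\Big(8\sqrt{2\pi}\;E(1+\mathrm e^{|Z|})^{40}\Big)^{-1}<\tfrac12,\qquad Z\sim N(0,1).$$

## 3. Multiple Clustering for Arbitrary Distributions

The number of cuts that separate $x$ from a center estimates their distance. Choosing among $w$ nearby centers takes about $\log w$ informative cuts, and a tree that spends $w$ leaves on this neighborhood can afford that many. The probes carry out this accounting at all locations and scales at once. We first prove the resulting statement about forests, and then derive the two clustering bounds.

**Theorem 3.1** *Let $S\subset\Omega$ have at most $k$ points, and let $0<\varepsilon\le1$. There is a random forest of at most $C_r\varepsilon^{-2}\ln(2/\varepsilon)$ trees, each with at most $C_r\varepsilon^{-1/2}k$ leaves, and a random map $F:\mathbb R^d\to S$ determined by it, such that*
$$E\|x-F(x)\|^r\le(1+\varepsilon)\operatorname{dist}(x,S)^r\qquad\text{for all }x\in\Omega.$$
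*Each fixed point of $\mathbb R^d$ almost surely lies on none of the hyperplanes of the forest.*

**Proof** It suffices to take $\varepsilon\le1/6$ and obtain the factor $1+C_r\varepsilon$. Put
$$M=\Big\lceil\frac{640\ln(1/\varepsilon)}{\kappa\varepsilon^2}\Big\rceil,\quad D=\frac{2\ln(1/\varepsilon)}{\varepsilon},\quad\eta=\Big(\frac{\varepsilon}{4M}\Big)^2,\quad A=\eta^{-3}\le C\varepsilon^{-20}.$$
Fix a minimum spanning tree of $S$, and write $c\sim c'$ for adjacency in it. With $\varphi(u)=\min(u,1/u)$, define
$$L(y,s)=\sum_{c\in S\cap B(y,s)}\ \sum_{c'\sim c}\varphi\big(\|c-c'\|/s\big).$$

*The trees.* For each $c\in S$, take the probe $(c,0)$ with mass 1. For each ordered pair $c\sim c'$ and each $s\in2^{\mathbb Z}$, take a probe $(c,s)$ with mass
$$\big(A\,\varphi(\|c-c'\|/s)\big)^{1/40}.$$
Summing geometric series, the total mass is at most $CA^{1/40}k\le C\varepsilon^{-1/2}k$. Use these probes with $M$ independent streams. Lemma A.1 gives $M$ trees of the required size. The last assertion of the theorem holds because the cuts through a given point have $\mu$-measure zero.

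*The decoder.* Let $N_t(b)$ count the cuts of the $M$ streams that arrive by time $t$ and separate $x$ from $b$. Let $\tilde N_t(b)$ be the same count computed from the decoded signs of $x$. For $b\in S$ and $\rho>0$, put
$$t(b,\rho)=\kappa\max_{s\ge\rho}\frac{\ln(\mathrm e+L(b,s))}{s}.$$
The maximum exists because $L(b,\cdot)$ is bounded and upper semicontinuous. Say that $(b,\rho)$ *passes* if
$$\tilde N_t(b)\le(1+\varepsilon)M\rho t+D\qquad\text{for all }t\le t(b,\rho).$$
Passing is preserved when $\rho$ increases. Let $\hat b\in S$ minimize $\inf\{\rho:(b,\rho)\text{ passes}\}$, with ties broken by a fixed order. Then $\hat b$ is determined by the forest.

Fix $x\in\Omega$, let $a=h(x,S)$, and put $\delta=\|x-a\|$. Call $\rho>0$ *admissible* if $\rho\ge\delta/\eta$, or if $\rho\ge\delta>0$ and $L(a,\delta)\ge\eta^2$. Steps 1–3 prove that, for admissible $\rho$ and $s_0\ge(1+6\varepsilon)\rho$,
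$$\Pr[\|x-\hat b\|>s_0]\le2\varepsilon\sqrt{\delta/\rho}+\varepsilon\rho/s_0.\tag{1}$$

*Step 1: the decoded signs stay correct long enough.* Let $s>0$ satisfy $s\ge\delta$, and choose $s'\in2^{\mathbb Z}\cap[2s,4s)$. Let $w$ be the total mass of the probes $(c,s')$ with $\|c-x\|\le s'$. By Lemma A.3(a),
$$w^{40}\ge AL(x,s')\ge AL(a,s)/4.$$
Lemma A.1 therefore gives, for each stream,
$$\Pr[\tau(x)\le t]\le\min\Big\{\delta t,\ \frac{4\,\mathrm e^{st/(2\kappa)}}{AL(a,s)}\Big\}.\tag{2}$$
Take $t=t(a,\rho)=\kappa\ell/s$, where $s\ge\rho$ attains the maximum and $\ell=\ln(\mathrm e+L(a,s))$. We claim that $\Pr[\tau(x)\le t]\le4\sqrt{\eta\delta/\rho}$.

If $L(a,s)\ge\eta^2$, the first bound in (2) is at most $\ell\delta/\rho$. The second equals
$$4\mathrm e^{-\ell/2}\,\frac{\mathrm e+L(a,s)}{AL(a,s)}\le16\eta\,\mathrm e^{-\ell/2}.$$
Their geometric mean proves the claim, since $\ell\mathrm e^{-\ell/2}\le1$.

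If $L(a,s)<\eta^2$, then $t\le2\kappa/\rho$, and the first bound is at most $\delta/\rho$. This proves the claim when $\rho\ge\delta/\eta$. Otherwise $L(a,\delta)\ge\eta^2$, and (2) at the scale $\delta$ gives the further bound $4\mathrm e\eta\le16\eta$. The geometric mean again proves the claim.

So, except with probability $4M\sqrt{\eta\delta/\rho}=\varepsilon\sqrt{\delta/\rho}$, we have $\tilde N_t=N_t$ for all $t\le t(a,\rho)$.

*Step 2: the nearest center has a small count.* We claim that
$$\Pr[\exists t:N_t(a)>(1+\varepsilon)M\rho t+D]\le\varepsilon\delta/\rho.$$
This is clear for $\delta=0$. Otherwise put $y=(1+\varepsilon)\rho/\delta$. The count $N_t(a)$ is a Poisson process of rate $M\delta$, so $y^{N_t(a)}\mathrm e^{-(y-1)M\delta t}$ is a nonnegative martingale of mean 1. Since $y\ln y\ge y-1$, it exceeds $y^D$ on the event in question. The maximal inequality bounds the probability by $y^{-D}\le\varepsilon\delta/\rho$.

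*Step 3: distant centers have large counts.* Suppose that neither exceptional event above occurs. Then $(a,\rho)$ passes, so $(\hat b,\rho')$ passes for $\rho'=(1+\varepsilon)\rho$. For $s\in\{s_0,2s_0,4s_0,\dots\}$, define the deterministic quantities
$$\ell_s=\ln(\mathrm e+L(x,6s)),\qquad t_s=\frac\kappa{32}\Big(\frac{\ell_s}s+\frac1\rho\Big),\qquad u_s=Mt_ss.$$
Let $b\in S\cap B(x,2s)$. Lemma A.3(a) gives $\ell_s\le2\ln(\mathrm e+L(b,8s))$. Using the scales $8s$ and $\rho'$ in the definition of $t(b,\rho')$, we get
$$t(b,\rho')\ge\max\Big\{\frac{\kappa\ell_s}{16s},\frac\kappa{\rho'}\Big\}\ge t_s.$$
The case $b=a$ shows that $t_s\le t(a,\rho)$, so $\tilde N_{t_s}=N_{t_s}$. Also $D\le\varepsilon M\rho t_s$ by the choice of $M$. Hence, if $s<\|x-\hat b\|\le2s$, then
$$N_{t_s}(\hat b)\le\big((1+\varepsilon)^2+\varepsilon\big)M\rho t_s\le(1-\varepsilon)u_s.$$
By Lemmas A.2 and A.3(b), the probability that some $b\in S$ in this annulus has $N_{t_s}(b)\le(1-\varepsilon)u_s$ is at most
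$$\big(1+12u_sL(x,6s)\big)\mathrm e^{-\varepsilon^2u_s/2}\le12u_s\mathrm e^{\ell_s}\mathrm e^{-\varepsilon^2u_s/2}\le24\varepsilon^{-2}\mathrm e^{\ell_s}\mathrm e^{-\varepsilon^2u_s/4}.$$
We have $\varepsilon^2u_s/4\ge5\ln(1/\varepsilon)(\ell_s+s/\rho)$ and $\ell_s\ge1$. So the last expression is at most
$$24\mathrm e\,\varepsilon^3\varepsilon^{5s/\rho}\le\frac{\varepsilon\rho}{2s}.$$
Summing over $s$ proves (1).

*Step 4: a tail bound.* If $\delta=0$, letting $\rho\to0$ in (1) shows that $\hat b=x$ almost surely. For $\delta>0$ we claim that
$$\Pr[\|x-\hat b\|>(1+6\varepsilon)\lambda\delta]\le3\varepsilon\lambda^{-1/3}\qquad(\lambda\ge1).\tag{3}$$
This follows from (1) whenever $\rho=\lambda^{2/3}\delta$ is admissible. In the remaining case, $L(a,\delta)<\eta^2$ and $\lambda<\lambda_0:=\eta^{-3/2}$. By Lemma A.3(c), every $b\in S$ with $\|x-b\|>(1+6\varepsilon)\delta$ then satisfies
$$\|x-b\|\ge(\eta^{-2}-1)\delta>2\lambda_0\delta.$$
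So (3) for $\lambda$ follows from (3) for $\lambda_0$, which is an admissible case.

*Step 5: moments.* Put $j=\lceil3r\rceil+1$, and run $2j-1$ independent copies of the construction. Around each output, take the smallest ball containing $j$ outputs, counted with multiplicity. Let $F(x)$ be an output whose ball is smallest.

If $j$ outputs lie within distance $u$ of $x$, the chosen ball has radius at most $2u$ and contains one of them. Then $\|x-F(x)\|\le3u$. For $\delta>0$, put $\xi=\|x-F(x)\|/\delta$. By (3),
$$\Pr[\xi>1+6\varepsilon]\le6j\varepsilon,\qquad\Pr[\xi>6\lambda]\le4^j(3\varepsilon)^j\lambda^{-j/3}\quad(\lambda\ge1).$$
Since $j/3>r$, integration gives $E\xi^r\le1+C_r\varepsilon$. For $\delta=0$, we have $F(x)=x$ almost surely. ∎

**Theorem 3.2** *Let $P$ be any distribution on $\mathbb R^d$ with finite $r$-th moment. Let $n\ge2$ and $0<\varepsilon\le1$. If $mn\ge C_r\varepsilon^{-3}k$, then*
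$$V^m_{n,r}(P)\le(1+\varepsilon)U_{k,r}(P).$$
*For $r=2$ this reads $U^m_{n,2}(P)\le(1+\varepsilon)U_{k,2}(P)$. Conversely, if $m(n-1)<k-1$, there is a $P$ with $V^m_{n,r}(P)>0=U_{k,r}(P)$.*

**Proof** If $n\ge k$, one fold suffices, so assume $n<k$. Let $S$ be an optimal set of $k$ centers. Write $x=(x',x_d)$, and let $S'\subset\mathbb R^{d-1}$ and $S''\subset\mathbb R$ be the projections of $S$.

Sort $S''$ and cover it by blocks of at most $n$ consecutive values, with adjacent blocks sharing one value. At most $1+2k/n$ blocks are needed. Place them on the last coordinate axis as folds. Any two consecutive values share a fold, so these folds determine $h(x_d,S'')$. This settles the case $d=1$.

For $d\ge2$, apply Theorem 3.1 to $S'$ and a ball $\Omega\subset\mathbb R^{d-1}$ containing it. Put
$$f(x)=\big(F(x'),\,h(x_d,S'')\big).$$
For $x'\in\Omega$, write $\|x'-F(x')\|=\xi\operatorname{dist}(x',S')$, where $\xi\ge1$ and $E\xi^r\le1+\varepsilon$. Since
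$$\operatorname{dist}(x',S')^2+\operatorname{dist}(x_d,S'')^2\le\operatorname{dist}(x,S)^2,$$
we have $\|x-f(x)\|\le\xi\operatorname{dist}(x,S)$. The values of $f$ lie in the fixed finite set $S'\times S''$. So the points with $x'\notin\Omega$ contribute an error that tends to zero as $\Omega$ grows. By Fubini's theorem, for each $\beta>0$ some realization has $P$-null hyperplanes and satisfies
$$E\|X-f(X)\|^r\le(1+\varepsilon)U_{k,r}(P)+\beta.$$

Apply Lemma A.4 to this forest and add the folds on the last axis. We obtain a sequence of multiple clusterings, together with maps into $S'\times S''$ that are constant on their cells. These maps converge to $f$ $P$-almost everywhere, so their errors converge by dominated convergence. The number of folds is at most
$$C_r\varepsilon^{-2}\ln(2/\varepsilon)\Big(1+\frac{C_r\varepsilon^{-1/2}k}n\Big)+1+\frac{2k}n\le C_r\varepsilon^{-3}\frac kn.$$
Letting $\beta\to0$ proves the upper bound.

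For the converse, let $P$ be uniform on $k$ collinear points. Voronoi cells are convex, so one fold separates at most $n-1$ of the $k-1$ consecutive pairs. If $m(n-1)<k-1$, some consecutive pair shares a cell, and the error is bounded away from zero. ∎

The folds above may lie far from the data. Some such freedom is necessary: Lemma A.5 shows that order $(k/n)^2$ folds can be required if they may only reuse the cluster means.

The next theorem compares with a much larger codebook.

**Theorem 3.3** *Let $P$ be supported on the union of $k$ balls of radius $R>0$. Let $K\ge k$, $n\ge2$ and $0<\varepsilon\le1$. If*
$$m\min(n,k)\ge C\varepsilon^{-3}k\ln(2K/k),$$
*then*
$$U^m_{n,2}(P)\le U_{K,2}(P)+\varepsilon R^2.$$

**Proof** It suffices to take $\varepsilon\le1/6$ and obtain the excess $40\varepsilon R^2$. On the support of $P$, the last coordinate is within $\sqrt\varepsilon R$ of a set of $k\lceil\varepsilon^{-1/2}\rceil$ values. Treat this set as in Theorem 3.2, at a cost of $\varepsilon R^2$.

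We now work in the first $d-1$ coordinates. Let $S$ consist of the projected centers of the balls. Let $S^*$ be the union of $S$ with the projection of an optimal set of $K$ centers. Choose $\Omega$ to contain $S^*$ and the projected support.

First apply Theorem 3.1 to $S$ with $r=2$, and write $\hat a=F(x)$. Next, with $M$ and $A$ as in its proof, take a probe $(c,5R)$ of mass $A^{1/40}k/K$ for each $c\in S^*$. Take another of mass $A^{1/40}$ for each $c\in S$. The total mass is at most $3A^{1/40}k$. Use these probes with $J$ groups of $M$ new independent streams, where $J$ is the least odd integer with $J\ge\ln(2K/k)$. Put
$$Q=S^*\cap B(\hat a,3R),\qquad w=1+|Q|k/K,\qquad t=\kappa\ln(\mathrm ew)/R.$$
For $b\in Q$, estimate $\|x-b\|$ by the median over the groups of $\tilde N_t(b)/(Mt)$. Output a point of $Q$ with the least estimate.

Fix $x$ in the projected support, so that $\delta=\operatorname{dist}(x,S)\le R$. If $\|x-\hat a\|>2R$, the squared error is at most
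$$\tfrac{25}4\|x-\hat a\|^2\le9\big(\|x-\hat a\|^2-\delta^2\big).$$
The right side is always nonnegative and has mean at most $9\varepsilon R^2$.

Now condition on a value of $\hat a$ with $\|x-\hat a\|\le2R$. Then $Q\subset B(x,5R)$, and $Q$ contains $h(x,S^*)$. By Lemma A.1(c), a given group has a failure by time $t$ with probability at most
$$MA^{-1}w^{-40}(\mathrm ew)^{5/8}\le\mathrm eM/A\le\varepsilon^{16}.$$
A Poisson variable of mean $\nu$ deviates from it by more than $u$ with probability at most $2\exp(-u^2/(2\nu+2u))$. So in a given group, for each $b\in Q$,
$$\Pr\Big[\Big|\frac{N_t(b)}{Mt}-\|x-b\|\Big|>\varepsilon R\Big]\le2\mathrm e^{-\varepsilon^2MtR/12}\le(\varepsilon/w)^{16}.$$
A median can be wrong by more than $\varepsilon R$ only if one of these two events occurs in at least $J/4$ groups. Since $|Q|\le wK/k$, the probability that this happens for some $b\in Q$ is at most
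$$2^J\varepsilon^{4J}+|Q|2^J(\varepsilon/w)^{4J}\le\frac{2K}k(2\varepsilon^4)^J\le(2\mathrm e\varepsilon^4)^J\le\varepsilon.$$
In that event the error is at most $5R$. Otherwise it is at most $\operatorname{dist}(x,S^*)+2\varepsilon R$. Altogether, the expected squared error in these coordinates is at most $\operatorname{dist}(x,S^*)^2+39\varepsilon R^2$.

Fix a realization and apply Lemma A.4 as before. The number of folds is at most $C\varepsilon^{-3}\ln(2K/k)(1+k/n)$, and $1+k/n\le2k/\min(n,k)$. ∎

With $n=2k$ and $K=2^dk$, Theorem 3.3 needs $m=O(\varepsilon^{-3}d)$ folds. For fixed $\varepsilon$ this is the order of Liang's budget. The components no longer need to be uniform, of product form or separated.

## 4. Conclusion

At any fixed accuracy, splitting a codebook into smaller ones costs at most a constant factor in the total number of centers, whatever the distribution and the dimension. For data on $k$ balls, further folds compete with exponentially larger codebooks up to a small additive error.

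The constants in the proofs are very large and have not been optimized. We do not know the best dependence on $\varepsilon$, or whether Theorem 3.2 holds with ratio exactly 1 once $mn\ge C_rk$. We do not claim that the budget in Theorem 3.3 is optimal.

## References

Arya, S. and Malamatos, T. Linear-size approximate Voronoi diagrams. In *SODA*, 2002.

Aurenhammer, F. Power diagrams: properties, algorithms and applications. *SIAM J. Comput.* 16(1), 1987.

Baccelli, F. and O'Reilly, E. The stochastic geometry of unconstrained one-bit data compression. arXiv:1810.06095, 2018.

Bawa, M., Condie, T., and Ganesan, P. LSH forest: self-tuning indexes for similarity search. In *WWW*, 2005.

Chataignon, J. and Rini, S. Comparison-limited vector quantization. arXiv:2105.14464, 2021.

Dirksen, S., Mendelson, S., and Stollenwerk, A. Sharp estimates on random hyperplane tessellations. arXiv:2201.05204, 2022.

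Graf, S. and Luschgy, H. *Foundations of Quantization for Probability Distributions*. Springer, 2000.

Har-Peled, S. A replacement for Voronoi diagrams of near linear size. In *FOCS*, 2001.

Indyk, P. and Wagner, T. Approximate nearest neighbors in limited space. In *COLT*, 2018.

Jégou, H., Douze, M., and Schmid, C. Product quantization for nearest neighbor search. *IEEE Trans. Pattern Anal. Mach. Intell.* 33(1), 2011.

Johnson, W. B. and Lindenstrauss, J. Extensions of Lipschitz mappings into a Hilbert space. *Contemp. Math.* 26, 1984.

Lepskii, O. V. On a problem of adaptive estimation in Gaussian white noise. *Theory Probab. Appl.* 35(3), 1990.

Liang, Y. Preliminary work on multiple clustering. Manuscript, Tsinghua University, n.d.

Liu, T., Moore, A. W., Gray, A., and Yang, K. An investigation of practical approximate nearest neighbor algorithms. In *NIPS*, 2004.

Makarychev, K. and Shan, L. Explainable k-means. Don't be greedy, plant bigger trees! arXiv:2111.03193, 2021.

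Nemirovsky, A. S. and Yudin, D. B. *Problem Complexity and Method Efficiency in Optimization*. Wiley, 1983.

Plan, Y. and Vershynin, R. Dimension reduction by random hyperplane tessellations. *Discrete Comput. Geom.* 51, 2014.

Sloane, N. J. A. and Beferull-Lozano, B. Quantizing using lattice intersections. arXiv:math/0207147, 2002.

Tunstall, B. P. *Synthesis of Noiseless Compression Codes*. PhD thesis, Georgia Institute of Technology, 1967.

## A. Appendix A

**Lemma A.1** *Take one stream and a deterministic family of probes of total mass $1\le W<\infty$. Let $x\in\Omega$.*

*(a) The whole sequence of decoded signs is determined by a decision tree with at most $W$ leaves.*

*(b) If a probe $(c,0)$ has mass at least 1, then $\Pr[\tau(x)\le t]\le t\|x-c\|$.*

*(c) Let $s>0$. If the probes $(c,s)$ with $\|c-x\|\le s$ have total mass at least $w>0$, then*
$$\Pr[\tau(x)\le t]\le w^{-40}\mathrm e^{st/(8\kappa)}.$$

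**Proof** (a) The mass of a word is the sum of the masses of its two extensions. Call a word *branching* if both extensions are heavy. The heavy words of length at most $l$ form a tree. The masses of its leaves sum to at most $W$, so it has at most $W$ leaves. Hence at most $W-1$ words of length less than $l$ are branching, for every $l$. Decoding consults $x$ only at branching words. These are therefore the internal nodes of the required decision tree.

(b) The true word of $x$ stays heavy as long as no cut separates $x$ from $c$. The expected number of such cuts by time $t$ is $t\|x-c\|$.

(c) We may assume that these probes $(c_j,s)$ have masses $w_j$ summing to exactly $w$. Let $Z_j$ be the product of $q_{c_j,s}(\omega,\omega(x))$ over the cuts that arrive by time $t$. If $\tau(x)\le t$, then $\sum_jw_jZ_j<1$. The inequalities of Markov and Jensen give
$$\Pr[\tau(x)\le t]\le E\Big(\sum_jw_jZ_j\Big)^{-40}\le w^{-40}\sum_j\frac{w_j}wEZ_j^{-40}.$$
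Fix $j$ and a cut $\omega=(g,u)$. Put $v=(\langle g,x\rangle-u)/s$ and $z=\langle g,c_j-x\rangle/s$. Then $q=q_{c_j,s}(\omega,\omega(x))$ satisfies $1/q\le1+\mathrm e^{|z|}\mathrm e^{-|v|}$. By convexity,
$$q^{-40}-1\le\mathrm e^{-|v|}(1+\mathrm e^{|z|})^{40}.$$
Integrate over $u$ and then over $g$. Since $z$ is a centered normal variable of variance at most 1,
$$\int(q^{-40}-1)\,d\mu\le\sqrt{2\pi}\,s\,E(1+\mathrm e^{|z|})^{40}\le\frac s{8\kappa}.$$
The exponential formula for Poisson processes gives $EZ_j^{-40}=\exp\big(t\int(q^{-40}-1)\,d\mu\big)\le\mathrm e^{st/(8\kappa)}$. ∎

**Lemma A.2** *Let $x,b_1,\dots,b_l\in\Omega$ satisfy $\|x-b_i\|\ge s$ and $\sum_{i\ge2}\|b_i-b_{i-1}\|\le\Lambda$. In a Poisson process of cuts with intensity $T\mu$, let $N(b)$ count the cuts that separate $x$ from $b$. Then, for $0<\varepsilon<1$,*
$$\Pr\big[\min_iN(b_i)\le(1-\varepsilon)Ts\big]\le(1+T\Lambda)\mathrm e^{-\varepsilon^2Ts/2}.$$

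**Proof** The variable $N(b_i)$ is Poisson with mean at least $Ts$. By the Chernoff bound, the event $E_i=\{N(b_i)\le(1-\varepsilon)Ts\}$ has probability at most $\mathrm e^{-\varepsilon^2Ts/2}$.

If $E_i$ occurs and $E_{i-1}$ does not, then some cut separates $x$ from $b_{i-1}$ but not from $b_i$. The set of such cuts has $\mu$-measure at most $\|b_i-b_{i-1}\|$. It is disjoint from the set counted by $N(b_i)$. By independence,
$$\Pr[E_i\setminus E_{i-1}]\le T\|b_i-b_{i-1}\|\Pr[E_i].$$
Sum over $i\ge2$ and add $\Pr[E_1]$. ∎

**Lemma A.3** *The function $L$ from the proof of Theorem 3.1 has the following properties.*

*(a) If $s'\ge s+\|y-y'\|$, then $L(y,s)\le(s'/s)L(y',s')$.*

*(b) Every subset of $S\cap B(y,2s)$ can be ordered as $b_1,\dots,b_l$ so that $\sum_{i\ge2}\|b_i-b_{i-1}\|\le12sL(y,6s)$.*

*(c) If $a\in S$ and $L(a,s)<\beta<1$, then every $b\in S$ has $\|a-b\|<\beta s$ or $\|a-b\|\ge s/\beta$.*

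**Proof** Part (a) follows from $B(y,s)\subset B(y',s')$ and $\varphi(u/s)\le(s'/s)\varphi(u/s')$.

For the other parts, note that each edge on the tree path between $b,b'\in S$ has length at most $\|b-b'\|$. Otherwise, exchanging it for $bb'$ would shorten the spanning tree.

(b) Order the subset by first visits in a depth-first walk. Each edge then lies on at most two of the tree paths between consecutive points. Follow the path from $b_{i-1}$ to $b_i$, edge by edge, until its length first reaches $\|b_i-b_{i-1}\|\le4s$. Each edge $cc'$ used starts in $B(y,6s)$ and has length at most $4s$. It therefore contributes $\|c-c'\|/(6s)$ to $L(y,6s)$. Summing over $i$ gives the bound.

(c) Suppose $\|a-b\|<s/\beta$, and follow the tree path from $a$ to $b$. Its edges are shorter than $s/\beta$. One that starts in $B(a,s)$ and has length at least $s$ would contribute more than $\beta$ to $L(a,s)$. So those starting in $B(a,s)$ are shorter than $s$, and their total length is at most $sL(a,s)<\beta s$. The path thus never leaves $B(a,s)$, and $\|a-b\|<\beta s$. ∎

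**Lemma A.4** *Consider $J$ decision trees on $\mathbb R^d$, each with at most $W$ leaves, whose cuts do not involve the last coordinate. Let $n\ge2$. For some $m\le J(1+3W/n)$, there is a sequence of $m$ fold $n$-centers with labeled centers, and a fixed rule, with the following property. For each $x$ off the hyperplanes of the trees, and all sufficiently late terms of the sequence, the rule recovers the $J$ leaves of $x$ from the labels of its nearest centers.*

**Proof** First we make the trees small. Put $l=\lfloor n/2\rfloor\ge n/3$. From the internal nodes of a tree, repeatedly detach the subtree of a lowest node that has at least $l$ remaining descendants, itself included. Each such piece has between $l$ and $2l-1\le n-1$ nodes. Fewer than $l$ nodes remain for a last piece.

This gives at most $1+3W/n$ pieces per tree. Each piece is a decision tree on all of $\mathbb R^d$ with at most $n$ leaves. Their outcomes determine the route of $x$ in the original tree. So it remains to simulate one tree with at most $n$ leaves by one fold.

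Write $x=(x',x_d)$. Let the node $v$ have depth $|v|$ and test the sign of the affine function $f_v(x')$. For a leaf $i$ below $v$, let $\sigma_{v,i}$ be the sign that leads toward $i$. For small $\zeta>0$, define $p_i$ and $w_i$ by
$$\Phi_i(x')=\sum_{v\text{ above }i}\zeta^{|v|}\sigma_{v,i}f_v(x')=2\langle p_i,x'\rangle+w_i.$$
Give the leaf $i$ the center
$$a_i=\Big(p_i,\ \sqrt{\zeta^{-2n}-w_i-\|p_i\|^2}\Big).$$
As $\zeta\to0$, both $p_i$ and $w_i$ stay bounded, so the last coordinate of $a_i$ is $\zeta^{-n}+O(\zeta^n)$.

Fix $x$ off the hyperplanes, with leaf $i$. Let $j$ be another leaf, and let $v$ be the lowest common ancestor of $i$ and $j$. Since $|v|\le n-2$,
$$\begin{aligned}\|x-a_j\|^2-\|x-a_i\|^2&=\Phi_i(x')-\Phi_j(x')+O(\zeta^n)\\&=2\zeta^{|v|}|f_v(x')|+O(\zeta^{|v|+1}).\end{aligned}$$
This is positive for all small $\zeta$. Any sequence $\zeta\to0$ gives the required folds. ∎

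**Lemma A.5** *Let $S=\{e_1,\dots,e_k\}$ be the standard basis of $\mathbb R^k$. Let $P_\sigma$ be the equal mixture of the distributions $N(e_i,\sigma^2I)$, so that $U_{k,2}(P_\sigma)\le k\sigma^2$. Suppose that $m\binom n2<\binom k2$ and that every fold is a subset of $S$. Then the least mean squared error of a map constant on the cells stays bounded away from zero as $\sigma\to0$.*

**Proof** Some pair, say $e_1$ and $e_2$, lies in no common fold. Let $\pi$ exchange the first two coordinates, and let $H$ be the set of points at which these are the two largest coordinates. Both $P_\sigma$ and $H$ are invariant under $\pi$.

Each fold reports the largest of the coordinates that it indexes. So $x$ and $\pi x$ share a cell for almost every $x\in H$. For $f$ constant on the cells,
$$E\|X-f(X)\|^2\ge\tfrac14E\big[1_H(X)\|X-\pi X\|^2\big]=\tfrac12E\big[1_H(X)(X_1-X_2)^2\big].$$
By symmetry, $P_\sigma(H)=\binom k2^{-1}$. The gap between the two largest coordinates tends to 1 in $L^2$. The right side therefore tends to $\frac12\binom k2^{-1}$. ∎
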